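# Optimal Estimation with Several Biased Researchers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A designer who distrusts one researcher may hope to learn more by consulting several. I study this problem when the designer holds $n$ observations, researchers hold unverifiable private information, and there are no transfers. I consider estimands with a bounded orthogonal score, including treatment effects in observational data with overlap and bounded outcomes. First, if there are $o(n)$ risk-neutral advocates with independent private samples, no equilibrium of any mechanism beats the semiparametric efficiency bound for the designer's own sample in the local minimax sense, however large the private samples are. In experiments with jointly Gaussian outcomes and nondegenerate signals, fixing the bias is exactly optimal against any number of advocates. Second, an explicit contest among $o(n)$ researchers attains the efficiency bound in every equilibrium, provided that one researcher prefers overestimates, another prefers underestimates, and both know the nuisance functions to accuracy $o(n^{-1/4})$. The designer need not know who these two are or what the others want. Third, in observational studies, one informed advocate facing uninformed opponents does not suffice even for worst-case consistency.

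Keywords: delegation, adversarial collaboration, semiparametric efficiency, observational studies, information inequality, debiased machine learning.

## Introduction

The people who know most about an empirical question often have a stake in its answer. Spiess (2024) studies this conflict for one researcher who analyzes a randomized experiment. He shows that fixing the bias of the estimator is minimax optimal, and that sample splitting then lets the researcher's expertise reduce variance. Among the directions he leaves open are multiple researchers and observational data.

Either extension could overturn his conclusion. With several researchers, reports can be checked against each other, which might allow the designer to pool all private information. With observational data, the assignment probabilities that make sample splitting unbiased are unknown, and a researcher who chooses the adjustments also chooses the bias. This article treats both extensions together. Its main finding is that, for strongly biased researchers on both sides of a question, the value of delegation is the semiparametric efficiency bound for the designer's own data (Corollary 1).

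First, in Section 2, I bound what any mechanism can achieve. In experiments with Gaussian information, fixed bias is exactly optimal against any number of advocates, even if their preferences are known and their signals are almost perfectly correlated. For general estimands, I prove an information inequality that holds in every equilibrium. An advocate's private sample contributes at most a constant amount of Fisher information, whatever its size. Researchers with known finite biases can contribute more. If estimates are bounded, however, $m$ private observations are worth only about $\sqrt m$ observations of the designer.

Second, in Section 3, I attain the bound. Researchers submit models of the nuisance functions. The designer computes debiased estimates, penalizes them upward and downward by prediction loss, and reports the midpoint of the tightest two. Every equilibrium of this contest is efficient if two well-informed researchers lean in opposite directions. Their utilities need not be quadratic, concave, or monotone, and the remaining researchers may behave arbitrarily.

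Third, in Section 4, I apply the results to average treatment effects under unconfoundedness. The contest can be efficient when the designer's sample is far too small to learn the confounding. Its dependence on the knowledge of the less informed side cannot be improved.

The closest work is Spiess (2024), who builds on Frankel (2014). His optimality result relies on a worst case over a rich class of preferences for one researcher. My lower bounds hold for a single known preference profile and for the designer's favorite equilibrium.

A literature on multiple experts gives conditions for full or nearly full extraction of information (Crémer and McLean, 1988; Krishna and Morgan, 2001; Battaglini, 2002; Gerardi et al., 2009; Ambrus and Lu, 2014). Wolinsky (2002) finds limits with like-minded experts. Kattwinkel et al. (2026) characterize what can be elicited from two factions with opposite, state-independent interests, and show that richer correlation can shrink the set of incentive-compatible mechanisms. Relative to this work, I give the designer her own data and obtain the optimal estimation risk, including its constant.

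The idea that opposed parties expose each other's omissions is due to Milgrom and Roberts (1986); see also Dewatripont and Tirole (1999). Related ideas underlie adversarial collaboration (Mellers et al., 2001) and refereed learning (Canetti et al., 2026), whose formal guarantees assume one honest prover. Here no one is assumed honest, and submissions can be checked only with sampling error.

Finally, I draw on standard statistical tools: the van Trees inequality (Gill and Levit, 1995), orthogonal scores (Robins et al., 1994; Chernozhukov et al., 2018; Foster and Syrgkanis, 2023), one-sided estimation of functionals (Donoho, 1988), oracle inequalities for model selection (van der Vaart et al., 2006), and undetectable confounding (Robins and Ritov, 1997; Balakrishnan et al., 2023). The new steps are a deviation that removes a researcher's sample from the information inequality, and an unraveling argument that controls every equilibrium of the contest.

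## 1 Setup

### 1.1 Data and Private Information

A state $P$ is drawn from a common prior and determines a target $\tau=\tau(P)$. The designer observes data $z$. Researcher $k\in\{1,\dots,K\}$ privately observes a signal $s_k$. Given the state, $s=(s_1,\dots,s_K)$ is independent of $z$. The designer wants to minimize
$$R=\mathrm E[(\hat\tau-\tau)^2],$$
where the expectation includes the prior. I consider only outcomes with $R<\infty$.

Except in Section 2.1, the state is a distribution in a model $\mathcal P$, and $z$ consists of $n$ independent draws from it. I write $Pg$ for the mean of a function $g$ under $P$ and $P_ng$ for its average over $z$.

### 1.2 Researcher Preferences

Researcher $k$ maximizes the expectation of a utility $u_k(\hat\tau,P)$. He has *constant bias* $b_k\ne0$ if $u_k=-(\hat\tau-\tau-b_k)^2$. He is an *advocate* if $u_k=\hat\tau$ or $u_k=-\hat\tau$. After rescaling, advocates are the limit of large biases, so I set $b_k=\pm\infty$ for them. The lower bounds use these preferences. The upper bound allows a much larger class.

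**Definition 1** (Leaning)**.** *Fix $\beta>0$, $\Lambda\ge1$, and a bounded interval of estimates. A researcher leans upward if $u(\cdot,P)$ is $\Lambda$-Lipschitz on this interval and*
$$u(t',P)-u(t,P)\ge t'-t\qquad\text{whenever }t\le t'\le\tau(P)+\beta .$$
*He leans downward if $u(\cdot,P)$ is $\Lambda$-Lipschitz and $u(t',P)-u(t,P)\ge t-t'$ whenever $t\ge t'\ge\tau(P)-\beta$.*

For bounded targets, advocates and all constant biases $|b|\ge2\beta$ satisfy the definition with a common $\Lambda$. For the latter, divide utility by $2(|b|-\beta)$.

### 1.3 Mechanisms

A mechanism is any game without transfers that ends in an estimate $\hat\tau$. It may randomize, take several rounds, let researchers communicate, and show them some or all of $z$. It cannot verify signals. Equilibrium means Bayes–Nash equilibrium.

The lower bounds use only two features of such games. A strategy profile induces a distribution of $\hat\tau$ that depends on the state only through $(s,z)$. And a researcher can always follow his strategy with a made-up signal in place of his own.

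### 1.4 Target Parameters

Let $\mathcal F$ be a set of nuisance models, with $f_P\in\mathcal F$ the correct model under $P$. Each $f\in\mathcal F$ comes with a score $\psi_f$ and a prediction loss $\ell_f$, both functions of one observation. Write
$$\mathcal E_P(f)=P(\ell_f-\ell_{f_P}),\qquad \sigma^2(P)=\mathrm{Var}_P(\psi_{f_P}).$$

**Assumption 1** (Bounded orthogonal score)**.** *There is $A\ge1$ such that, for all $f\in\mathcal F$ and $P\in\mathcal P$, we have $|\psi_f|,|\ell_f|\le A$ and*
$$|P\psi_f-\tau(P)|\le\mathcal E_P(f),\qquad P(\psi_f-\psi_{f_P})^2+P(\ell_f-\ell_{f_P})^2\le A\,\mathcal E_P(f).$$

The assumption says that the bias of the score is at most of the order of the squared nuisance error. It does not restrict the size or smoothness of $\mathcal F$. In nonparametric models, $\sigma^2(P)$ is the semiparametric efficiency bound. The model may change with $n$ as long as $A$ stays fixed. Section 4 verifies the assumption for treatment effects.

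## 2 Limits on the Designer

### 2.1 Fixed Bias with Many Researchers

I start with a randomized experiment. The state is the vector $\theta\in\mathbb R^{2n}$ of potential outcomes, and $\tau$ is the sample-average treatment effect. The assignment $d\in\{0,1\}^n$ follows any known design, independently of $(\theta,s)$. The designer sees $z=(y,d)$, where $y$ collects the realized outcomes.

Consider estimators of the form
$$\hat\tau=\alpha_d+\lambda_d'y+\gamma_d's\qquad\text{with }\mathrm E[\gamma_d]=0. \tag{1}$$
Reports enter only through an adjustment that averages to zero over the assignment. They therefore cannot change the bias at any $\theta$. Let $\hat\tau^\circ$ minimize risk in this class, and call its risk $R^\circ$.

**Theorem 1** (Fixed bias is optimal)**.** *Suppose that $(\theta,s)$ is a jointly Gaussian vector and $\mathrm{Var}(s\mid\theta)$ is nonsingular.*

1. *If all researchers are advocates, in any directions, then every equilibrium of every mechanism has $R\ge R^\circ$.*
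2. *Truthful reporting is an equilibrium of the mechanism that applies $\hat\tau^\circ$ to reported signals. This remains true if any researchers instead have utility $-(\hat\tau-\tilde\tau_k(\theta))^2$ for square-integrable targets $\tilde\tau_k$.*

Neither competition nor correlation helps the designer beyond (1). If the assignment is deterministic, then $\gamma_d=0$ and the researchers are of no use at all. Nonsingularity cannot be dropped: if three researchers observe exactly the same signal, majority rule elicits it.

### 2.2 An Information Inequality

I now turn to general estimands. Researcher $k$ holds a *private sample* of $m_k\ge1$ draws from $P$, and the samples are independent given $P$.

As usual, an efficiency bound concerns a neighborhood of some $P_0$. Suppose that $\sigma=\sigma(P_0)>0$, and put
$$\phi=\frac{\psi_{f_{P_0}}-\tau(P_0)}{\sigma},\qquad M=\frac{2A}{\sigma},\qquad dP_h=(1+h\phi)\,dP_0 .$$
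For $0<\rho\le1/(4M)$, the *local prior* draws $h$ from the density $q(h)=\rho^{-1}\cos^2(\pi h/(2\rho))$ on $[-\rho,\rho]$ and sets $P=P_h$. Whenever I use this prior, I assume that all these $P_h$ belong to $\mathcal P$.

**Theorem 2** (Information inequality for equilibria)**.** *Under Assumption 1 and the local prior, suppose that each researcher holds a private sample and is an advocate or has constant bias. Let*
$$N=\frac{n}{1-M\rho}+\frac{\pi^2+6K}{\rho^2}.$$
*Then every equilibrium of every mechanism satisfies*
$$\sigma-A\rho\le\sqrt{RN}+2MR\sum_{k=1}^K\frac{m_k}{|b_k|}. \tag{2}$$
*If also $|\hat\tau-\tau|\le B$ almost surely, then*
$$\sigma-A\rho\le\sqrt{RN}+\sum_{k=1}^K\frac2{|b_k|}\left(MR\sqrt{m_k\log\frac{2B^2}R}+\frac{B\sqrt R}\rho\right). \tag{3}$$
*In particular, if all researchers are advocates, then $R\ge(\sigma-A\rho)^2/N$ for all sample sizes $m_k$.*

For $K=o(n)$ advocates, letting $\rho\to0$ slowly gives $nR\ge\sigma^2-o(1)$. By (2), the same bound applies to a designer who guards against arbitrarily large constant biases. Observations shared by several researchers are covered by counting them among the designer's $n$.

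An accurate estimate must move when all samples move together. A researcher can move his own sample by fabricating an observation, so in equilibrium the estimate cannot follow his sample. The responses to the separate samples add up, which leaves the designer's data to carry the whole response.

The difficulty is that a researcher does not know $P$, so his fabrication is imperfect and other reports might expose it. The proof constructs a fabrication whose imperfection carries bounded information.

### 2.3 Sharpness

For a fixed local prior and advocates, Theorem 2 bounds risk below by a multiple of $1/(n+K)$. The dependence on $K$ cannot be removed.

**Proposition 1** (Many advocates)**.** *Let observations be Bernoulli with mean $\tau$, and let $\tau$ have prior variance $v>0$. Suppose that $K\ge4$ advocates, half in each known direction, hold one private observation each. Then a mechanism that uses no data of the designer has an equilibrium with $R\le18/(Kv^2)$.*

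For fixed $K$, a fixed local prior, fixed finite biases, bounded estimates, and $m_k=m\ge2$, inequality (3) bounds risk below by a multiple of $\min\{1/n,(m\log m)^{-1/2}\}$. The second term is sharp up to its logarithm.

**Proposition 2** (Known finite biases)**.** *Let $|\tau|\le1$. Suppose that two researchers have known constant biases $b_1>0>b_2$, and that each can estimate $\tau$ with mean-squared error at most $v$. Put $w=b_1|b_2|/(b_1+|b_2|)$. Then a mechanism with $|\hat\tau|\le1+\sqrt{8w}$ has an equilibrium with $R\le2v+8w\sqrt v$.*

With $v$ of order $1/m$, the risk is of order $m^{-1/2}$. Under these favorable conditions, private samples thus begin to matter only when they are about the square of the designer's sample in size.

## 3 Designer's Solution

### 3.1 A Contest between Researchers

The lower bounds leave room for researchers to supply nuisance models. The designer cannot simply insert a reported model into the score, because a researcher could choose its errors to create bias. But Assumption 1 ties that bias to prediction loss, which she can measure. Define
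$$V_\pm(f)=P_n(\pm\psi_f-2\ell_f).$$
In expectation, both criteria are maximized by the correct model.

**Definition 2** (Contest)**.** *An entry is a model $f\in\mathcal F$ together with a handicap $c\in[0,6A]$. Without seeing $z$, every researcher simultaneously submits $n^2$ entries to an upward list and $n^2$ entries to a downward list. Repetitions are allowed. The designer adds a fixed model with zero handicap to both lists and reports*
$$\hat\tau=\frac{U_+-U_-}2,\qquad U_+=\max_{\text{upward list}}\{V_+(f)-c\},\qquad U_-=\max_{\text{downward list}}\{V_-(f)-c\}.$$

The estimate lies in $[-3A,3A]$, and Definition 1 refers to this interval from now on. The contest depends on neither the prior nor the researchers' preferences.

Apart from a small overfitting effect, a researcher can raise $U_+$ only up to its value at the correct model. The same is true of $U_-$. Pressure from both sides therefore pushes both maxima toward their correct values.

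### 3.2 Equilibrium Estimates

Let $\hat\tau^*=P_n\psi_{f_P}$ be the infeasible estimator that uses the correct nuisance model. It is unbiased, with variance $\sigma^2(P)/n$.

**Theorem 3** (Guarantee for every equilibrium)**.** *Let Assumption 1 hold and $n\ge2$, and take any prior and signal structure. Suppose that one researcher leans upward and another leans downward. Let $f^+$ and $f^-$ be any models that they can compute from their respective signals, and put*
$$\delta^4=\mathrm E[\mathcal E_P(f^+)^2]+\mathrm E[\mathcal E_P(f^-)^2].$$
*Then every strategy profile of the contest in which neither of these two can gain more than $\varepsilon$ by deviating satisfies*
$$\mathrm E[(\hat\tau-\hat\tau^*)^2]\le C\left(\delta^4+\frac{\log^2(Kn)}{n^2}+\varepsilon\right), \tag{4}$$
*where $C$ depends only on $(A,\beta,\Lambda)$.*

*If $\delta^4+\varepsilon=o(1/n)$ and $\log K=o(\sqrt n)$, then $nR=\mathrm E[\sigma^2(P)]+o(1)$. If also $\sigma(P)$ is bounded away from zero, then $\sqrt n(\hat\tau-\tau)/\hat\sigma$ is asymptotically standard Normal under the prior. Here $\hat\sigma^2$ is the sample variance of the score of the model that attains $U_+$.*

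The condition $\delta=o(n^{-1/4})$ is the familiar sufficient rate for debiased machine learning. Here it need hold only for the two researchers, not for any procedure available to the designer. The theorem does not assume that they submit $f^+$ and $f^-$, and it places no restriction on anyone else.

Handicaps matter when researchers have finite biases. If the downward list is poor, a good upward model could raise the estimate beyond what its author wants. A handicap lets him make a smaller improvement. This prompts an improvement from the other side, and the proof follows these responses down to zero.

### 3.3 The Value of Delegation

Theorems 2 and 3 match within a single environment. Let $P_0$ be drawn from any distribution, possibly depending on $n$, with $\sigma(P_0)$ bounded away from zero. Given $P_0$, draw $P$ from the local prior with $\rho=n^{-1/3}$. A fixed number of researchers observe $P_0$ and hold private samples. At least one has $b_k>0$ and at least one has $b_k<0$.

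**Corollary 1** (The contest is first-order optimal)**.** *In this environment, let Assumption 1 hold, along with one of the following conditions:*

1. *All researchers are advocates, and the $m_k$ are arbitrary.*
2. *All researchers have constant biases $|b_k|\ge2\beta$, estimates must lie in $[-3A,3A]$, and $m_k\log n=o(n^2)$ for every $k$.*

*Then every equilibrium of every mechanism has $nR\ge\mathrm E[\sigma^2(P_0)]-o(1)$, and every equilibrium of the contest has $nR=\mathrm E[\sigma^2(P_0)]+o(1)$.*

To first order, the worst equilibrium of the contest is as good as the best equilibrium of a mechanism tailored to the prior and the preferences.

## 4 Application to Observational Studies

### 4.1 Efficient Estimation of Treatment Effects

An observation now consists of covariates $x$, a treatment $d\in\{0,1\}$, and an outcome $y\in[0,1]$. A nuisance model $f=(e,\mu_1,\mu_0)$ comprises a propensity score with values in $[\kappa,1-\kappa]$, where $0<\kappa\le1/4$, and two outcome regressions with values in $[0,1]$. The model $\mathcal P$ contains all distributions whose propensity score obeys this bound.

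The target is $\tau(P)=P(\mu_{1,P}-\mu_{0,P})$, the average treatment effect under unconfoundedness. Take
$$\psi_f=\mu_1-\mu_0+\frac{d(y-\mu_1)}e-\frac{(1-d)(y-\mu_0)}{1-e},\qquad \ell_f=\frac{(d-e)^2+(y-\mu_d)^2}{\kappa^2}.$$
Then $\sigma^2(P)$ is the bound of Hahn (1998). The local prior stays in $\mathcal P$ whenever the propensity score of $P_0$ lies in $[2\kappa,1-2\kappa]$.

**Proposition 3** (Treatment effects)**.** *Assumption 1 holds with $A$ depending only on $\kappa$. Suppose further that $x$ takes $J$ values, and that an upward-leaning and a downward-leaning researcher each hold at least $m$ observations. Then for every prior, every equilibrium of the contest satisfies*
$$\sqrt{nR}\le\sqrt{\mathrm E[\sigma^2(P)]}+C\left(\frac{J\sqrt n}m+\frac{\log(Kn)}{\sqrt n}\right),$$
*where $C$ depends only on $(\kappa,\beta,\Lambda)$.*

With binary outcomes, signals that consist of samples, and bounded continuous utilities, this game has compact strategy sets and continuous payoffs. A mixed equilibrium then exists by Glicksberg (1952).

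For $K=o(n)$, the contest is efficient when $m/(J\sqrt n)\to\infty$, no matter how large $J$ is relative to $n$. Large private datasets can thus remove confounding that the designer could never detect. By Theorem 2, when their owners are advocates, the same datasets cannot push her local minimax risk below the efficiency bound.

### 4.2 Both Sides Must Be Informed

**Proposition 4** (The less informed side limits accuracy)**.** *For every $n$ and $a\in(0,1]$, there is a prior on binary-outcome studies with $2n^2$ covariate values that has the following properties.*

1. *One fixed nuisance model has excess loss at most $a^2/\kappa^2$ in every state.*
2. *If one upward advocate observes $P$ and all other researchers have no private information, then every equilibrium of every mechanism has $R\ge a^4/640$, whatever the others' preferences.*

*The same statement holds for a downward advocate.*

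In this environment $\delta^4\le a^4/\kappa^4$, so the first term in (4) has the right order even though one researcher knows the truth exactly. For $a=1$, consistent estimation is impossible. The conclusion also covers informed advocates who share a direction and coordinate, since they act as one researcher.

## Conclusion

Consulting several strongly biased researchers does not let a designer pool their information. It does let her use their knowledge of nuisance functions, provided that informed researchers stand on both sides. In experiments, randomization keeps adjustments from creating bias. In observational studies, opposed interests can play the same role.

Several questions remain. The contest requires submissions before the designer's data are seen, and its lists are long. Its guarantee averages over a common prior and does not cover side agreements between the two opposed researchers. Finally, for known finite biases and private samples beyond the range of Corollary 1, my bounds leave a logarithmic gap and do not identify the optimal constant.

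## References

Ambrus, A. and S. E. Lu (2014). Almost fully revealing cheap talk with imperfectly informed senders. *Games and Economic Behavior*, 88:174–189.

Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Battaglini, M. (2002). Multiple referrals and multidimensional cheap talk. *Econometrica*, 70(4):1379–1401.

Canetti, R., E. Linder, and C. Wagaman (2026). Refereed learning. arXiv:2510.05440.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21(1):C1–C68.

Crémer, J. and R. P. McLean (1988). Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica*, 56(6):1247–1257.

Dewatripont, M. and J. Tirole (1999). Advocates. *Journal of Political Economy*, 107(1):1–39.

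Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics*, 16(4):1390–1420.

Foster, D. J. and V. Syrgkanis (2023). Orthogonal statistical learning. *Annals of Statistics*, 51(3):879–908.

Frankel, A. (2014). Aligned delegation. *American Economic Review*, 104(1):66–83.

Gerardi, D., R. McLean, and A. Postlewaite (2009). Aggregation of expert opinions. *Games and Economic Behavior*, 65(2):339–371.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the American Mathematical Society*, 3(1):170–174.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2):315–331.

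Kattwinkel, D., A. Niemeyer, J. Preusser, and A. Winter (2026). Eliciting information from opposing factions. arXiv:2205.10910.

Krishna, V. and J. Morgan (2001). A model of expertise. *Quarterly Journal of Economics*, 116(2):747–775.

Mellers, B., R. Hertwig, and D. Kahneman (2001). Do frequency representations eliminate conjunction effects? An exercise in adversarial collaboration. *Psychological Science*, 12(4):269–275.

Milgrom, P. and J. Roberts (1986). Relying on the information of interested parties. *RAND Journal of Economics*, 17(1):18–32.

Miller, N., P. Resnick, and R. Zeckhauser (2005). Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9):1359–1373.

Monderer, D. and L. S. Shapley (1996). Potential games. *Games and Economic Behavior*, 14(1):124–143.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319.

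Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866.

Spiess, J. (2024). Optimal estimation when researcher and social preferences are misaligned. Manuscript, February 2024.

van der Vaart, A. W., S. Dudoit, and M. J. van der Laan (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 24(3):351–371.

Wolinsky, A. (2002). Eliciting information from multiple experts. *Games and Economic Behavior*, 41(1):141–160.

## Appendix

**Proof of Theorem 1.** Put $\xi=s-\mathrm E[s\mid\theta]$ and $\Omega=\mathrm{Var}(\xi)$. The vector $\xi$ is independent of $(\theta,d)$. I first show that any possibly randomized estimator based on $(y,d,s)$ satisfies
$$\mathrm E[\hat\tau\xi]=0\quad\Longrightarrow\quad R\ge R^\circ. \tag{5}$$

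Given $d$, let $\hat\tau^L=\alpha_d+\lambda_d'y+\gamma_d's$ be the least-squares projection of $\hat\tau$ on affine functions of $(y,s)$. For each $d$, the conditional mean $\mathrm E[\theta\mid y,d,s]$ is affine in $(y,s)$. Hence, given $d$, the residual $\hat\tau-\hat\tau^L$ is orthogonal to all affine functions of $(\theta,s)$. These include $\hat\tau^L-\tau$ and $\xi$.

It follows that $\hat\tau^L$ has risk at most $R$, and that
$$\mathrm E[\hat\tau\xi]=\mathrm E[\hat\tau^L\xi]=\Omega\,\mathrm E[\gamma_d].$$
If the left side vanishes, then $\hat\tau^L$ has the form (1). This proves (5).

For part 1, let researcher $k$ add a constant vector to his signal before following his strategy. Write $t$ for the resulting shift of $s$, which is zero outside block $k$. The expected estimate becomes
$$\mathrm E\big[\hat\tau\exp(t'\Omega^{-1}\xi-t'\Omega^{-1}t/2)\big].$$
This is differentiable in $t$ because $\hat\tau$ is square integrable. In equilibrium it has a maximum or a minimum at zero. Block $k$ of $\Omega^{-1}\mathrm E[\hat\tau\xi]$ therefore vanishes. This holds for every $k$, so (5) applies.

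For part 2, the mean of (1) given $\theta$, the signals, and any reports is a fixed function of $\theta$. Advocates are therefore indifferent among reports. Next,
$$(\hat\tau-\tilde\tau_k)^2=(\hat\tau-\tau)^2+2(\hat\tau-\tau)(\tau-\tilde\tau_k)+(\tau-\tilde\tau_k)^2,$$
and reports affect the expectation of only the first term on the right. A researcher with a quadratic loss thus minimizes $R$. Any deviation with finite risk still has $\mathrm E[\hat\tau\xi]=0$, so by (5) it cannot lower $R$. □

**Proof of Theorem 2.** Write $\zeta=\hat\tau-\tau$ and $f_h=f_{P_h}$. Assumption 1 gives $P\psi_{f_P}=\tau(P)$. Thus $P_0\phi=0$, $P_0\phi^2=1$, and $|\phi|\le M$. The likelihood score of one observation is $g=\phi/(1+h\phi)$. Since $M\rho\le1/4$,
$$P_hg=0,\quad |g|\le\tfrac43M,\quad P_hg^2\le\tfrac1{1-M\rho}\le\tfrac43,\quad P_h|\phi g|=1,\quad P_h\phi=h,\quad P_h\phi^2\le\tfrac54 .$$

*1. The target moves with $h$.* By Cauchy–Schwarz and Assumption 1,
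$$\mathcal E_{P_h}(f_0)=-\mathcal E_{P_0}(f_h)+hP_0[\phi(\ell_{f_0}-\ell_{f_h})]\le-\mathcal E_{P_0}(f_h)+|h|\sqrt{A\mathcal E_{P_0}(f_h)}\le\frac{Ah^2}4. \tag{6}$$
Since $P_h\psi_{f_0}=\tau(P_0)+\sigma h$, we obtain $|\tau(P_h)-\tau(P_0)-\sigma h|\le A\rho^2/4$.

Let $S_0$ be the sum of $g$ over the designer's sample, and $S_k$ its sum over the sample of researcher $k$. The mean $\mathrm E[\hat\tau\mid h]$ is a polynomial in $h$, and $q$ vanishes at $\pm\rho$. Integration by parts, together with $\int|q'|=2/\rho$, gives
$$\mathrm E\Big[\zeta\Big(\frac{q'}q+S_0+\sum_{k=1}^KS_k\Big)\Big]=-\int\tau(P_h)q'(h)\,dh\ge\sigma-A\rho. \tag{7}$$

*2. Fabricating one observation.* Fix a researcher, drop his index, and let $\eta$ be the sign of $b$. For $j\le m$, let $\hat h_j$ be the mean of $\phi$ over his observations other than $j$, truncated to $[-\rho,\rho]$. If $m=1$, set $\hat h_1=0$.

Consider the following deviation. He picks $j$ uniformly and replaces observation $j$ by a draw from the density $1+(\hat h_j+\eta\rho)\phi$ with respect to $P_0$. He then follows his equilibrium strategy. Given $h$, the modified sample has likelihood ratio
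$$\frac1m\sum_{j=1}^m\frac{1+(\hat h_j+\eta\rho)\phi_j}{1+h\phi_j}=1+\frac\rho mD$$
relative to $P_h^m$, where
$$D=\eta S+\frac\Delta\rho,\qquad \Delta=\sum_{j=1}^m(\hat h_j-h)g_j .$$
Here $\phi_j$ and $g_j$ are the values at observation $j$. Note that $|D|\le4Mm$.

A researcher with constant bias minimizes $\mathrm E[\zeta^2-2b\zeta]$. His deviation is unprofitable and the other samples are conditionally independent of his, so
$$\mathrm E[\zeta\,\eta D]\le\frac{\mathrm E[\zeta^2D]}{2|b|}. \tag{8}$$
For an advocate, the same reasoning gives (8) with right side zero.

*3. The fabrication error is bounded.* Condition on $h$ and put $a_j=\hat h_j-h$. Since $a_j$ does not depend on observation $j$, we have $\mathrm E[\Delta]=0$. For $m\ge2$, the diagonal terms of $\mathrm E[\Delta^2]$ sum to at most
$$m\cdot\frac{5}{4(m-1)}\cdot\frac43\le\frac{10}3.$$

For $i\ne j$, let $a_j'$ be $a_j$ computed with $\phi_i$ replaced by zero, and define $a_i'$ symmetrically. Neither depends on observation $i$ or $j$. Integrating over observation $i$ shows that $\mathrm E[a_j'g_ja_ig_i]=0$. Integrating over observation $j$ shows that $\mathrm E[(a_j-a_j')g_ja_i'g_i]=0$. Hence
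$$\mathrm E[a_jg_ja_ig_i]=\mathrm E[(a_j-a_j')(a_i-a_i')g_ig_j]\le\frac{\mathrm E|\phi_ig_i|\;\mathrm E|\phi_jg_j|}{(m-1)^2}=\frac1{(m-1)^2}.$$
The off-diagonal terms sum to at most $2$, so $\mathrm E[\Delta^2\mid h]\le6$. For $m=1$ we have $\Delta=-hg_1$, and the same bound holds.

*4. Adding the incentive constraints.* Substitute $S_k=\eta_kD_k-\eta_k\Delta_k/\rho$ into (7) and apply (8):
$$\sigma-A\rho\le\mathrm E\Big[\zeta\Big(\frac{q'}q+S_0-\sum_k\frac{\eta_k\Delta_k}\rho\Big)\Big]+\sum_k\frac{\mathrm E[\zeta^2D_k]}{2|b_k|}.$$
Given $h$, the variables $S_0,\Delta_1,\dots,\Delta_K$ are independent and centered. Also $\mathrm E[(q'/q)^2]=\pi^2/\rho^2$. By Cauchy–Schwarz, the first expectation is at most $\sqrt{RN}$. The bound on $|D_k|$ yields (2), which in particular implies $R>0$.

For (3), Hoeffding's inequality gives $\Pr(|S_k|>t)\le2e^{-t^2/(2\nu^2)}$ with $\nu=\frac43M\sqrt{m_k}$. Put $t_0=\nu\sqrt{2\log(2B^2/R)}\ge\nu$. Then
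$$\mathrm E[\zeta^2|S_k|]\le Rt_0+2B^2\int_{t_0}^\infty e^{-t^2/(2\nu^2)}dt\le Rt_0+\frac{R\nu^2}{t_0}\le4MR\sqrt{m_k\log\frac{2B^2}R}.$$
Moreover, $\mathrm E[\zeta^2|\Delta_k|]\le B\sqrt{6R}$. Inserting both bounds gives (3). □

**Proof of Proposition 1.** The construction adapts peer prediction (Miller et al., 2005). Let $p=\mathrm E[\tau]$ and $k=K/2$. Researchers report $r_i\in\{0,1\}$. Let $Q_+$ and $Q_-$ be the averages of $(r_i-p)(r_j-p)$ over distinct pairs of upward and of downward advocates. Let $\bar r_-$ be the mean report of the downward advocates, and set
$$\hat\tau=\bar r_-+(Q_+-Q_-)/v.$$

The posterior mean of $\tau-p$ is $v/p$ after observing one and $-v/(1-p)$ after observing zero. Suppose that everyone else is truthful. The expected estimate is then affine in a researcher's own report. For an upward advocate, its slope is $2/(kp)$ if he observed one and $-2/(k(1-p))$ otherwise. For a downward advocate, it is $(1-2/p)/k<0$ if he observed one and $(1+2/(1-p))/k>0$ otherwise. Truth-telling is therefore an equilibrium.

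The estimate is unbiased given $\tau$. Each $Q_\pm$ is a U-statistic of order two with kernel bounded by one, so its conditional variance is at most $2/k$. Thus $R\le1/(2k)+8/(kv^2)\le18/(Kv^2)$. □

**Proof of Proposition 2.** Put $a_1=w/b_1$ and $a_2=w/|b_2|$, so that $a_1+a_2=1$. Researchers report $r_1,r_2\in[-1,1]$. The designer reports
$$\hat\tau=a_1r_1+a_2r_2\pm\sqrt{4w(r_1-r_2)_+},$$
with the sign chosen by a fair coin. Up to terms that he does not control, each researcher's expected loss equals
$$\Phi=R-2w\,\mathrm E[r_1-r_2]=\mathrm E[(a_1r_1+a_2r_2-\tau)^2]+2w\,\mathrm E|r_1-r_2| .$$
So $\Phi$ is a potential (Monderer and Shapley, 1996). It is convex and continuous on the closed, bounded, convex set of pure strategy profiles in $L^2$. It therefore has a minimizer, which is an equilibrium.

If both researchers report their estimates, truncated to $[-1,1]$, then $\Phi\le v+4w\sqrt v$. Since $R\le2\Phi$ at every profile, the claim follows. □

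**Proof of Theorem 3.** Constants $C$ depend only on $(A,\beta,\Lambda)$. Put $X_\pm(f)=V_\pm(f)-V_\pm(f_P)$, and note that $\hat\tau^*=(V_+(f_P)-V_-(f_P))/2$. Given $P$, all entries and the models $f^\pm$ are independent of $z$.

*1. Neither list can overshoot.* Fix $P$ and $f$, and write $\mathcal E=\mathcal E_P(f)$. Each $X_\pm(f)$ is an average of $n$ independent terms bounded by $6A$. By Assumption 1, their mean lies in $[-3\mathcal E,-\mathcal E]$ and their second moment is at most $5A\mathcal E$. For $t>0$, Bernstein's inequality gives
$$\Pr(X_\pm(f)>t)\le\exp\Big(-\frac{n(t+\mathcal E)^2}{10A\mathcal E+8A(t+\mathcal E)}\Big)\le e^{-nt/(18A)}.$$
Each list has $Kn^2+1$ entries, and handicaps are nonnegative. A union bound and integration yield
$$\mathrm E\big[(U_\pm-V_\pm(f_P))_+^2\big]\le C\log^2(Kn)/n^2. \tag{9}$$
The same moment bounds give
$$\mathrm E[X_\pm(f^\pm)^2]\le9\delta^4+5A\delta^2/n\le C(\delta^4+n^{-2}). \tag{10}$$

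*2. A deviation.* Define the shortfalls
$$G_\pm=(V_\pm(f^\pm)-U_\pm)_+ .$$
The designer's own entries ensure that $G_\pm\le6A$. Let $F$ be the event
$$\big|\tfrac12(V_+(f^+)-V_-(f^-))-\tau\big|>\beta/2 .$$
The expression inside the absolute value equals $\hat\tau^*-\tau+(X_+(f^+)-X_-(f^-))/2$. Hoeffding's inequality and (10) give $\Pr(F)\le C(\delta^4+n^{-2})$.

Fix $c\in[0,6A]$. Let the upward-leaning researcher replace a uniformly chosen one of his upward entries by $(f^+,c)$. At most one entry is the unique maximizer. So removing the chosen entry changes $U_+$ with probability at most $n^{-2}$.

When the removal does not change $U_+$, the deviation raises the estimate by $(G_+-c)_+/2$. If this amount is positive, the new estimate is
$$\frac{V_+(f^+)-c-U_-}2\le\frac{V_+(f^+)-V_-(f^-)}2+\frac{G_--c}2 .$$
Outside $F\cup\{G_->c+\beta\}$, this is at most $\tau+\beta$. By Definition 1, his utility then rises by at least $(G_+-c)_+/2$. In all remaining cases it falls by at most $6A\Lambda$.

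His expected gain is at most $\varepsilon$. Writing $r=\delta^4+n^{-2}+\varepsilon$, we obtain
$$\mathrm E[(G_+-c)_+]\le C\big(\Pr(G_->c+\beta)+r\big). \tag{11}$$
The downward-leaning researcher gives the same inequality with $G_+$ and $G_-$ exchanged.

*3. Unraveling.* Put $H(c)=\mathrm E[(G_+-c)_+]+\mathrm E[(G_--c)_+]$. By Markov's inequality,
$$\Pr(G_\pm>c+\beta)\le\frac2\beta\,\mathrm E[(G_\pm-c-\beta/2)_+].$$
So (11) implies $H(c)\le C(H(c+\beta/2)+r)$ for $c\in[0,6A]$. Also $H(c)=0$ for $c\ge6A$. Iterating $\lceil12A/\beta\rceil$ times gives $H(0)\le Cr$, and hence $\mathrm E[G_\pm^2]\le6A\,H(0)\le Cr$.

Finally,
$$|U_\pm-V_\pm(f_P)|\le(U_\pm-V_\pm(f_P))_++|X_\pm(f^\pm)|+G_\pm . \tag{12}$$
Together with (9) and (10), this proves (4). The statement about $nR$ follows from the triangle inequality in $L^2$, since $n\,\mathrm E[(\hat\tau^*-\tau)^2]=\mathrm E[\sigma^2(P)]\le A^2$.

*4. Inference.* Let $\hat f$ be the model that attains $U_+$. By Hoeffding's inequality and a union bound, the sample means of $\psi_f$, $\psi_f^2$, and $\ell_f$ converge to their means uniformly over the entries. Thus
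$$U_+-V_+(f_P)\le X_+(\hat f)\le-\mathcal E_P(\hat f)+o_p(1).$$
The left side is $o_p(1)$ by (12), so $\mathcal E_P(\hat f)=o_p(1)$. Assumption 1 now gives $\hat\sigma^2=\sigma^2(P)+o_p(1)$. The Berry–Esseen theorem applies to $\hat\tau^*$ uniformly in $P$, and (4) transfers the Normal limit to $\hat\tau$. □

**Proof of Corollary 1.** Researchers can condition their deviations on $P_0$. Theorem 2 therefore applies to the conditional risk $R_0=\mathrm E[(\hat\tau-\tau)^2\mid P_0]$ for almost every $P_0$. Uniformly in $P_0$, the constant $M$ is bounded and $N=n(1+o(1))$.

If $nR_0>A^2$, then already $nR_0\ge\sigma^2(P_0)$. Suppose instead that $nR_0\le A^2$. In the first case, the sum in (2) is zero. In the second case, use (3) with $B=4A$. The function $R\mapsto R\sqrt{\log(2B^2/R)}$ is increasing on $(0,B^2]$, so the sum in (3) is
$$O\Big(\sum_k\frac{\sqrt{m_k\log n}}n+\frac1{\rho\sqrt n}\Big)=o(1).$$
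In both cases $nR_0\ge\sigma^2(P_0)-o(1)$ uniformly. Averaging gives the lower bound.

For the contest, apply Theorem 3 with $f^\pm=f_{P_0}$. By (6), $\delta^4=O(\rho^4)=o(1/n)$. Finally, (6), Assumption 1, and $dP_h/dP_0=1+O(\rho)$ imply that $\sigma^2(P_h)=\sigma^2(P_0)+o(1)$ uniformly. □

**Proof of Proposition 3.** Write $\dot e=e-e_P$ and $\dot\mu_j=\mu_j-\mu_{j,P}$. Direct calculation gives
$$P\psi_f-\tau(P)=P\Big[\frac{\dot e\dot\mu_1}e+\frac{\dot e\dot\mu_0}{1-e}\Big],\qquad \mathcal E_P(f)=\kappa^{-2}P\big[\dot e^2+e_P\dot\mu_1^2+(1-e_P)\dot\mu_0^2\big].$$
Hence
$$|P\psi_f-\tau(P)|\le\kappa^{-1}P[\dot e^2+\dot\mu_1^2+\dot\mu_0^2]\le\mathcal E_P(f).$$
Both $\psi_f$ and $\ell_f$ are bounded and Lipschitz in $f(x)$, with constants depending only on $\kappa$. This verifies Assumption 1.

Let each of the two researchers use sample means within cells, truncating propensities to $[\kappa,1-\kappa]$ and using $1/2$ for empty cells. There are $J$ covariate cells for $e$ and $2J$ covariate-by-treatment cells for the outcome regressions. If cell $j$ has probability $p_j$ and estimation error $\epsilon_j$, then $\mathcal E_P(f)=\kappa^{-2}\sum_jp_j\epsilon_j^2$.

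Given $P$ and the binomial cell count $n_j$, we have $\mathrm E[\epsilon_j^4]\le C/((n_j+1)(n_j+2))$. Averaging over $n_j$ bounds this by $C/(mp_j)^2$. Minkowski's inequality gives $\mathrm E[\mathcal E_P(f)^2]\le C(J/m)^2$. The claim now follows from (4) and the triangle inequality. □

**Proof of Proposition 4.** Put $J=n^2$, and let $x=(j,\iota)$ be uniform on $\{1,\dots,J\}\times\{-1,1\}$. Under $P_0$, let $d$ and $y$ be fair coins, independent of each other and of $x$. Then $\tau(P_0)=0$. For $\omega\in\{-1,1\}^J$, define
$$P_\omega(d,y\mid x)=\tfrac14\big(1+a\,\omega_j\iota\,g(d,y)\big),\qquad g(1,1)=1,\quad g(1,0)=0,\quad g(0,y)=-\tfrac12 .$$
The propensity scores are $(2\pm a)/4$. The treated means are $(1\pm a)/(2\pm a)$, and the control means are $1/2$. Therefore
$$\tau(P_\omega)=-\frac{a^2}{2(4-a^2)}\le-\frac{a^2}8,\qquad \mathcal E_{P_\omega}(f_{P_0})\le\frac{a^2}{\kappa^2}.$$

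The prior puts probability one half on $P_0$ and spreads the rest uniformly over the $P_\omega$. Let $Q$ be the average of the $P_\omega^n$. Since $P_0g^2=3/8$, for independent uniform $\omega,\omega'$ we have
$$1+\chi^2(Q,P_0^n)=\mathrm E\Big[\Big(1+\frac{3a^2}{8J}\,\omega\cdot\omega'\Big)^n\Big]\le\exp\Big(\frac{9n^2}{128J}\Big)<2 .$$

Let $R_0$ and $R_1$ be the equilibrium risks given $P=P_0$ and given $P\ne P_0$. When $P\ne P_0$, the advocate can act as though $P=P_0$. By Cauchy–Schwarz, the expected estimate on that event is then at least
$$\mathrm E[\hat\tau\mid P_0]-\sqrt{\chi^2(Q,P_0^n)\,\mathrm{Var}(\hat\tau\mid P_0)}\ge-2\sqrt{R_0}.$$
His equilibrium payoff on the same event is at most $-a^2/8+\sqrt{R_1}$. Hence
$$\frac{a^2}8\le2\sqrt{R_0}+\sqrt{R_1}\le\sqrt{5(R_0+R_1)}=\sqrt{10R},$$
which gives $R\ge a^4/640$. For a downward advocate, replace $y$ by $1-y$. □
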